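# When Averaging Cancels: A Square-Root Law for Adaptive Softmax Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive mixing averages its state with weights rebuilt from that state, while retaining a fraction $1-\alpha$ of the input. We determine how far its contraction certificate can be improved when the weights are a softmax of $\lambda$-Lipschitz logits on the unit ball. For every $\alpha\in(0,1)$, all such mixers, of all sizes, have a globally attracting equilibrium if and only if $\lambda V_\alpha\le1$. Here $V_\alpha$ is the value of a scalar martingale problem. The known certificate requires $\alpha(1+\lambda)<1$. We show that $\alpha e^{\lambda^2/2}\le1$ suffices, and construct bistable mixers whenever $\alpha\sqrt{1+\lambda^2}>1$. As $\alpha\to1$, the admissible logit scale therefore rises from $1-\alpha$ to $\sqrt{2(1-\alpha)}$, and no further. Below the threshold, the worst-case input response is exactly $1/(1-\lambda V_\alpha)$. At the threshold, it has Hölder exponent $1/3$. The same margin gives a condition for outer-loop stability at every iteration budget, which is sharp when feedback may be routed between tokens.

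## 1 Introduction

Iterative denoisers and equilibrium attention layers recompute averaging weights while reinjecting an input (Romano et al., 2017; Bai et al., 2019). Anonymous (2026), henceforth *the source paper*, analyzes this feedback for Lipschitz stochastic weights. One contraction margin controls convergence, input response and downstream stability. The convergence and response bounds are optimal over that class. The margin becomes very restrictive under strong mixing, and the source paper leaves kernel-specific thresholds open.

Its kernels share a further property: their weights are normalized exponentials. A small change of state changes each weight by a small *factor*. This does not improve the worst case for one update, but it changes how successive updates combine.

Our main result is the exact threshold for softmax weights with arbitrary Lipschitz logits. An output is an average over random paths through the tokens, of mean length $\alpha/(1-\alpha)$. Contraction charges for the change of weights at every step of a path. For softmax weights, these changes form a martingale, so their effect grows only like the square root of the length. Conversely, a nearly extremal martingale can be turned into a mixer whose tokens are its possible histories.

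The resulting constant also gives the optimal response bound and the optimal condition for routed downstream feedback. Beyond that condition, any finite set of sufficiently large iteration budgets can be exactly the unstable set, even though the inner iteration converges globally.

**Relation to prior work.** The closest result is the source paper's certificate. Related guarantees use one-step contraction, globally (Vuckovic et al., 2021) or locally (Mathur et al., 2026). Castin et al. (2024) and Emadi (2026) refine the one-step sensitivity of attention and softmax. Our threshold includes mixers whose single steps expand distances.

Square-root cancellation along a path is well known. It underlies advanced composition in differential privacy (Dwork et al., 2010) and bounds on policy gradients (Yuan et al., 2022). The property of softmax that we use is the *bounded range* condition of Durfee & Rogers (2019), whose optimal composition was studied by Dong et al. (2020). Our variational problem is related to the maximal variation of bounded martingales (Mertens & Zamir, 1977; De Meyer, 1998). The contributions here are the nonlinear comparison that closes the feedback loop and the mixers showing that its threshold is exact.

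## 2 The exact convergence threshold

Write $\|X\|=\max_i\|x_i\|_2$ for $X\in\mathbb R^{N\times d}$, and let $\mathcal B$ be the unit ball. For anchors $A\in\mathcal B$, consider

$$X_{t+1}=F_A(X_t)=\alpha\mathcal P(X_t)X_t+\beta A,\qquad \beta=1-\alpha,\quad 0<\alpha<1. \tag{1}$$

For $\lambda>0$, call $\mathcal P$ a *$\lambda$-softmax builder* if each row $i$ is supported on a fixed nonempty set $\mathcal N_i$, on which

$$\mathcal P(X)_{ij}=\frac{e^{\ell_{ij}(X)}}{\sum_{k\in\mathcal N_i}e^{\ell_{ik}(X)}},\qquad |\ell_{ij}(X)-\ell_{ij}(Y)|\le\lambda\|X-Y\|\quad(X,Y\in\mathcal B). \tag{2}$$

A logit may depend on the entire state. The ball $\mathcal B$ is invariant. By rescaling, $\Lambda$-Lipschitz logits on a ball of radius $R$ correspond to $\lambda=\Lambda R$. On this class, the source paper's margin is $m=\beta-\alpha\lambda$.

Call a real martingale $(M_j)$ on a finitely branching probability tree *admissible* if $M_0=0$ and, given the past, each increment lies in an interval of length $2$. Let $\tau$ be an independent time with $\Pr(\tau=j)=\beta\alpha^j$ for $j\ge0$. Define

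$$V=V_\alpha=\sup_{M\text{ admissible}}\mathbb E|M_\tau|,\qquad \mu=1-\lambda V. \tag{3}$$

**Theorem 1 (Exact threshold).** *Fix $\alpha\in(0,1)$ and $\lambda>0$.*

*(a) If $\lambda V\le1$, then for every $N$, $d$, $\lambda$-softmax builder and $A\in\mathcal B$, all trajectories of (1) in $\mathcal B$ converge to one equilibrium. Convergence is geometric if $\lambda V<1$.*

*(b) If $\lambda V>1$, some smooth $\lambda$-softmax builder with $d=1$ has two locally attracting equilibria for one anchor in $\mathcal B$.*

*(c) The threshold $1/V$ is strictly larger than $\beta/\alpha$ and satisfies*

$$\sqrt{2\ln(1/\alpha)}\ \le\ \frac1V\ \le\ \frac{\sqrt{1-\alpha^2}}{\alpha}. \tag{4}$$

*In particular, $1/V=(1+O(\beta))\sqrt{2\beta}$ as $\alpha\to1$.*

Appendix A contains all proofs.

**Weight changes add as martingale increments.** The following comparison replaces one-step contraction.

**Lemma 1 (Trajectory comparison).** *Let $X_t,Y_t\in\mathcal B$ be trajectories of one $\lambda$-softmax builder with anchors $A,A'\in\mathcal B$. Put $\delta=\|A-A'\|$, $r_t=\|X_t-Y_t\|$ and $h_t=\tanh(\lambda r_t/2)$. For all $K\ge1$ and $h\ge0$,*

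$$r_K\le(1-\alpha^K)\delta+\alpha^Kr_0+2Vh+2\sum_{j=1}^K\alpha^j(h_{K-j}-h)_+ . \tag{5}$$

Using the whole history is essential. Suppose a token at $0$ attends to two tokens near $\pm1$, with logits $\pm\lambda x_i$. One update then expands a common shift by nearly $\alpha(1+\lambda)$.

**Why the constant cannot be lowered.** Take one token for each history of a nearly optimal martingale. Use its increments to tilt the attention weights, and use the sign of its current value as the anchor. The root responds to a small tilt with gain close to $V$. Letting the root control the tilt creates a loop with gain close to $\lambda V$.

**Using the threshold.** Dot-product logits $s\langle x_i,x_j\rangle$ have $\lambda=2sR^2$. Logits $x_i^\top W_{ij}x_j+b_{ij}$ have $\lambda=2R^2\max_{ij}\|W_{ij}\|_2$. Patch distances and adaptive bandwidths bounded away from zero also satisfy (2). Table 1 shows that (4) nearly determines the threshold under strong mixing.

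Table 1: **Admissible logit scale $\lambda$.** Entries are rounded conservatively.

| $\alpha$ | Certified by contraction | Certified by (4) | Bistable example exists |
|---|---|---|---|
| 0.60 | 0.666 | 1.010 | 1.334 |
| 0.85 | 0.176 | 0.570 | 0.620 |
| 0.95 | 0.052 | 0.320 | 0.329 |
| 0.99 | 0.010 | 0.141 | 0.143 |

## 3 Optimal response, including zero margin

Let $T_K(A)$ be the result of $K$ updates from $X_0=A$, and let $X^*(A)$ be the equilibrium. The suprema below range over all sizes, $\lambda$-softmax builders, anchors and initial states in $\mathcal B$.

**Theorem 2 (Worst-case response).**

*(a) If $\mu>0$, then $X^*$ and every $T_K$ are $1/\mu$-Lipschitz on $\mathcal B$. Over smooth builders and interior anchors, $\sup\|D_AX^*\|=1/\mu$.*

*(b) If $\mu=0$, then for $0<\delta\le1$ and $K\ge1$,*

$$\sup_{\|A-A'\|\le\delta}\|X^*(A)-X^*(A')\|=\Theta(\delta^{1/3}),\qquad \sup\|X_K-X^*\|=\Theta(K^{-1/2}),$$

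*with constants depending only on $\alpha$.*

**What replaces the contraction margin.** The source paper's response bound is $\beta/m=1/(1-\lambda\mathbb E\tau)$. Theorem 2 replaces the mean path length $\mathbb E\tau$ by $V$. At that paper's certified dot-product setting $(\alpha,s)=(0.6,0.3)$, the bound falls from $10$ to less than $2.47$.

**Where the cube root comes from.** Lemma 1 bounds the response at every budget by the positive solution of

$$\omega=\delta+2V\tanh(\lambda\omega/2). \tag{6}$$

At $\mu=0$ the linear terms cancel, leaving a cubic term. The tree mixers attain its order.

## 4 Local attention attains the square-root scale

Large trees are used to attain the exact constant. The square-root scale already appears in attention to adjacent positions.

Take scalar tokens $i=-n,\dots,n$ with anchors $a_i=i/n$. The endpoints attend to themselves. Every other token attends to its two neighbors, with

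$$\ell_{i,i\pm1}(X)=\pm\lambda(x_i-i/n). \tag{7}$$

This is a relative-position query term (Shaw et al., 2018) plus a fixed bias.

**Theorem 3 (Dependence on the number of tokens).** *The mixer (7) has more than one equilibrium if*

$$\lambda>\frac{n\beta}{\alpha}+\frac{\pi^2}{8n}. \tag{8}$$

*If $N\lambda\le1$, every $N$-token $\lambda$-softmax builder has a unique equilibrium in $\mathcal B$ for each $A\in\mathcal B$. Consequently, for $\alpha\ge1/2$ and $N\ge3$, the uniqueness threshold over $N$-token builders is $\Theta(\sqrt\beta+1/N)$, with absolute constants.*

As $\alpha\to1$, the best $n$ in (8) gives $(1+o(1))\frac\pi2\sqrt{2\beta}$. This local mixer is thus asymptotically within a factor $\pi/2$ of the threshold for the whole class.

## 5 Unstable budgets can be prescribed

Consider the source paper's outer loop, with a row-stochastic routing matrix $Q$ added:

$$G_K(A)=(1-\zeta)A+\zeta\Big[A_0+\Pi\big(\gamma Q[T_K(A)-T_K(A_0)]\big)\Big]. \tag{9}$$

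Here $0<\zeta\le1$, $\gamma\ge0$, and $\Pi$ projects each row onto a centered ball of positive radius at most $1-\|A_0\|$. The original loop has $Q=I$. Call budget $K$ *stable* if $\rho(DG_K(A_0))<1$ and *unstable* if $\rho(DG_K(A_0))>1$.

**Theorem 4 (All budgets).** *Suppose $\mu>0$.*

*(a) If $\gamma<\mu$, then $G_K$ is a contraction of $\mathcal B$ for every $\lambda$-softmax builder, every $Q$ and every $K$.*

*(b) If $\mu<\gamma<1$, there is a $K_0$ with the following property. For every finite set $\mathcal K$ of integers at least $K_0$, there are a smooth $\lambda$-softmax builder, an interior anchor $A_0$ and a routing $Q$ such that, for every $\zeta$, the budgets in $\mathcal K$ are unstable and all others are stable. Moreover, $\|D_AX^*(A_0)\|=1$.*

*(c) If $9\mu<\gamma<1$, part (b) holds with $Q=I$.*

The source paper's examples of transient instability lie outside its certificate. Part (b) also applies inside it. For routed feedback, the condition $\gamma<\mu$ cannot be raised even when the equilibrium response at $A_0$ is known to be nonexpansive.

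## 6 What softmax adds

Table 2: **Guarantees for $\lambda$-softmax builders.** Each new constant is optimal over the class.

| Question | From contraction | This paper |
|---|---|---|
| Global convergence | $\lambda<\beta/\alpha$ | $\lambda\le1/V$ |
| Input response | $1/(1-\lambda\alpha/\beta)$ | $1/(1-\lambda V)$ |
| Routed feedback at all budgets | $\gamma<1-\lambda\alpha/\beta$ | $\gamma<1-\lambda V$ |

**Scope.** Sharpness concerns the class (2), with the number of tokens unrestricted. A particular kernel, such as the tied dot product, may converge over a larger range. At fixed $N$, Theorem 3 determines only the order of the uniqueness threshold. For $Q=I$, the feedback threshold is determined within a factor of nine when $\mu<1/9$. State-dependent hard masks and general value projections are not covered.

## A Proofs

We use two elementary facts. A centered variable confined to an interval of length $2h$ has second moment at most $h^2$, and hence absolute mean at most $h$. The function $\tanh$ maps an interval of length $\eta$ to one of length at most $2\tanh(\eta/2)$.

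### A.1 Trajectory comparison: Lemma 1

Fix a token $i_0$. Let $p$ be the law of the path $(i_1,\dots,i_K)$ whose $j$th step uses $\mathcal P(X_{K-j})$. Define $q$ similarly from $Y$. The laws have the same support. Write $p_j,q_j$ for their marginals on the first $j$ steps. Unrolling (1) gives

$$(X_K)_{i_0}=\sum_{j<K}\beta\alpha^j\,\mathbb E_p\,a_{i_j}+\alpha^K\,\mathbb E_p\,(X_0)_{i_K}.$$

All anchors and initial rows have norm at most one, so

$$\|(X_K-Y_K)_{i_0}\|_2\le(1-\alpha^K)\delta+\alpha^Kr_0+\mathbb E_\tau\|p_{\tau\wedge K}-q_{\tau\wedge K}\|_1. \tag{10}$$

Under the mixture $(p+q)/2$, set

$$M_j=\frac{p_j-q_j}{p_j+q_j}=\tanh\Big(\tfrac12\ln\frac{p_j}{q_j}\Big).$$

This is a martingale, because summing $p_j-q_j$ over $i_j$ gives $p_{j-1}-q_{j-1}$. Also $M_0=0$ and $\|p_j-q_j\|_1=2\mathbb E|M_j|$.

Given the past, the two softmax normalizers at step $j$ are fixed. By (2), $\frac12\ln(p_j/q_j)$ then lies in an interval of length $\lambda r_{K-j}$. Hence the $j$th increment of $M$ lies in an interval of length $2h_{K-j}$.

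Split each nonzero increment into the fraction $\min(1,h/h_{K-j})$ and a remainder. The first parts sum to $h$ times an admissible martingale. The $j$th remainder has absolute mean at most $(h_{K-j}-h)_+$, and is included with probability $\Pr(\tau\ge j)=\alpha^j$. Therefore

$$\mathbb E|M_{\tau\wedge K}|\le Vh+\sum_{j=1}^K\alpha^j(h_{K-j}-h)_+.$$

Substitution in (10) proves (5). ∎

The same calculation for one step recovers a known inequality (see Cohen & Fausti, 2023):

$$\|p-q\|_1\le2\tanh(\eta/2)\quad\text{if }\ln(p/q)\text{ lies in an interval of length }2\eta. \tag{11}$$

### A.2 Convergence and response: upper bounds

**Theorem 1(a).** Brouwer's theorem gives an equilibrium $X^*\in\mathcal B$. Apply (5) with $Y_t=X^*$ and $\delta=0$, and put $\bar r=\limsup r_t$. If $h>\tanh(\lambda\bar r/2)$, only finitely many $h_t$ exceed $h$, so the sum in (5) tends to zero. Thus

$$\bar r\le2V\tanh(\lambda\bar r/2).$$

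When $\lambda V\le1$, this forces $\bar r=0$. Every trajectory converges to $X^*$, which is therefore unique.

If $\lambda V<1$, choose $\xi\in(\alpha,1)$ close enough to one that

$$\vartheta=\lambda V+\lambda\sum_{j\ge1}\alpha^j(\xi^{-j}-1)<1.$$

Put $C=2/(1-\vartheta)$, so $r_0\le C$. If $r_t\le C\xi^t$ for $t<K$, then (5) with $h=\lambda C\xi^K/2$ gives $r_K\le2\alpha^K+\vartheta C\xi^K\le C\xi^K$.

**Response.** For $\delta>0$, concavity shows that (6) has one positive solution $\omega$, and $\omega\ge\delta$. Input initialization gives $r_0=\delta$. Induction in (5), with $h=\tanh(\lambda\omega/2)$, gives $r_K\le\omega$ for all $K$. The bound passes to the equilibria.

If $\mu>0$, then $\omega\le\delta/\mu$. This is the upper bound in Theorem 2(a). Since $Q$ and $\Pi$ are nonexpansive, $G_K$ has Lipschitz constant at most $1-\zeta+\zeta\gamma/\mu$. It maps $\mathcal B$ into itself, which proves Theorem 4(a).

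If $\mu=0$, there is a $c>0$ depending only on $\alpha$ such that

$$2V\tanh(\lambda r/2)\le r-cr^3\qquad(0\le r\le2+2V). \tag{12}$$

For $\delta\le1$, equation (6) then gives $c\omega^3\le\delta$.

**Rate at zero margin.** Take $Y_t=X^*$ again, and put $b_t=C/\sqrt{t+1}$ with $C\ge2$. We prove $r_K\le b_K$ by induction. This is immediate when $b_K\ge2$. Otherwise use (5) with $h=\tanh(\lambda b_K/2)$, together with (12):

$$r_K\le b_K-cb_K^3+2\alpha^K+\lambda\sum_{j=1}^K\alpha^j(b_{K-j}-b_K).$$

For $1\le j\le K$,

$$\frac{b_{K-j}}{b_K}-1\le\frac{j}{2(K+1-j)}\le\frac{j(j+1)}{2(K+1)}.$$

The last two terms in the bound on $r_K$ are thus at most $C'(1+C)(K+1)^{-3/2}$, where $C'$ depends only on $\alpha$. Choosing $cC^3\ge C'(1+C)$ closes the induction. ∎

### A.3 The martingale constant: Theorem 1(c)

Orthogonality of increments gives $\mathbb E|M_j|\le\sqrt j$. Hence $V\le\mathbb E\sqrt\tau<\mathbb E\tau=\alpha/\beta$.

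For simple random walk, $\mathbb E|M_j|-\mathbb E|M_{j-1}|=\Pr(M_{j-1}=0)$. Therefore

$$V\ge\alpha\sum_{l\ge0}\binom{2l}{l}\Big(\frac\alpha2\Big)^{2l}=\frac{\alpha}{\sqrt{1-\alpha^2}}.$$

For the other direction, put $k=\sqrt{2\ln(1/\alpha)}$ and $\phi(x)=|x|+e^{-k|x|}/k$. Since $\sinh u\ge u$ for $u\ge0$, we have $\phi(y)\le y+e^{-ky}/k$ for every real $y$.

Let $Z$ be centered and confined to an interval of length $2$. Hoeffding's lemma (1963) states that $\mathbb Ee^{-kZ}\le e^{k^2/2}=1/\alpha$. For $x\ge0$, it follows that

$$\beta|x|+\alpha\,\mathbb E\phi(x+Z)\le x+e^{-kx}/k=\phi(x).$$

By symmetry, the left side is at most $\phi(x)$ for negative $x$ as well. Iterating along an admissible martingale gives $\sum_j\beta\alpha^j\mathbb E|M_j|\le\phi(0)=1/k$. ∎

### A.4 From a martingale to a mixer

Fix a small $\varepsilon>0$. Choose an admissible martingale and $n\ge1$ with $\mathbb E|M_{\tau\wedge n}|>V-\varepsilon$. The tokens are its positive-probability histories of length at most $n$. Let $P$ be their transition matrix, with absorbing leaves.

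Give each edge a *mark* $e_{ij}\in[-1,1]$, equal to the increment minus the midpoint of its conditional interval. Leaf loops have mark zero. Define

$$a_i=(1-\varepsilon)\operatorname{sgn}M(i),\qquad P^\theta_{ij}\propto P_{ij}\exp(\theta e_{ij}),\qquad S^\theta=\beta(I-\alpha P^\theta)^{-1}.$$

Write $S=S^0$ and

$$g=\alpha\,(\partial_\theta P^\theta)|_{0}\,Sa,\qquad w=\partial_\theta(S^\theta a)|_0=(I-\alpha P)^{-1}g.$$

Differentiating path probabilities gives

$$w_i=\mathbb E_i\big[a_{i_\tau}\widetilde M_\tau\big], \tag{13}$$

where $\widetilde M$ sums the conditionally centered marks along the path from $i$. For any marks in $[-1,1]$, this martingale is admissible, so $w_i\le V$. For the chosen marks, $w_{\rm root}=(1-\varepsilon)\mathbb E|M_{\tau\wedge n}|$.

Make two modifications. First, negate the marks in each row with $g_i<0$. This makes $g\ge0$ and cannot decrease $w$. Second, add a mirror tree with all anchors and marks negated. It has the same $g$ and $w$. Keep the same notation for the doubled system, and let $\nu$ put mass $1/2$ on each root. Set

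$$c_j=\nu^\top(\alpha P)^{j-1}g\ge0,\qquad v=\nu^\top w=\sum_{j=1}^nc_j.$$

Then $v\le V$, and $v$ can be made arbitrarily close to $V$. We always take $v>\alpha V$, so that

$$c_1=v-\alpha\nu^\top Pw>0,\qquad c_1+\dots+c_J\le\sqrt J. \tag{14}$$

The second inequality is (13) with only the first $J$ levels tilted.

Let $f(\theta_1,\dots,\theta_n)$ be the $\nu$-average of the equilibrium when rows at depth $j-1$ have fixed tilt $\theta_j$. The mirror makes $f$ odd, and $\partial_jf(0)=c_j$. We claim that

$$\Big|f(\theta_1,\dots,\theta_n)-\sum_jc_j\theta_j\Big|\le D\max_j|\theta_j|^3,\qquad D=3\,\mathbb E\tau^3. \tag{15}$$

Differentiate along a direction of maximum norm one. The first three derivatives of a step's log-probability are bounded by $2$, $1$ and $2$. A path of length $j$ and probability $p$ therefore has

$$|p'''|\le(8j^3+6j^2+2j)p\le16j^3p.$$

Thus $|f'''|\le16\,\mathbb E\tau^3$, and Taylor's theorem with oddness gives (15). The constant $D$ does not depend on the tree.

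Write $f(\theta)$ when all tilts equal $\theta$. For any smooth $1$-Lipschitz function $\Theta$ of the state,

$$\mathcal P(X)=P^{\lambda\Theta(X)} \tag{16}$$

is a smooth $\lambda$-softmax builder.

### A.5 Convergence and response: lower bounds

**Theorem 1(b).** Choose $v$ with $\lambda v>1$. By (15), some $b>0$ satisfies $z_*:=f(\lambda b)>b$. Choose a smooth, odd, $1$-Lipschitz function $\psi$ equal to $b$ near $z_*$, and take $\Theta(X)=\psi(\nu^\top X)$.

The states $S^{\pm\lambda b}a$ have $\nu$-averages $\pm z_*$, so they are distinct equilibria. The builder is constant near each. The update is therefore locally an $\alpha$-contraction at both.

For the next three arguments, take $\Theta(X)=\nu^\top X$.

**Theorem 2(a).** The equilibrium for the interior anchor $a$ is $Sa$. Its derivative $u$ in the anchor direction $\mathbf1$ satisfies $u=\mathbf1+\lambda w\,\nu^\top u$. Hence $\|u\|\ge\nu^\top u=1/(1-\lambda v)$. Let $v\to V$.

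**Response at zero margin.** Choose $\lambda v\ge1-\delta$, and set $A=(1-\delta)a$ and $A'=A+\delta\mathbf1$. The first equilibrium has $\nu$-average zero. Any solution of

$$z=\delta+(1-\delta)f(\lambda z)$$

gives the second equilibrium $S^{\lambda z}A'$, with $\nu$-average $z$. By (15), for $z\ge0$ the right side minus $z$ is at least $\delta-2\delta z-D\lambda^3z^3$. This is positive at $z=c\delta^{1/3}$ if $c\le1/4$ and $D\lambda^3c^3<1/2$. At $z=1$, the right side is at most $z$. A solution therefore lies in $(c\delta^{1/3},1]$.

**Rate at zero margin.** Put $C=1+8D\lambda^3$ and $b=(2C(K+1))^{-1/2}$. Choose $\lambda v\ge1-b^2$, use the anchor $a$, and start at $X_0=S^{\lambda b}a$. Set $z_t=\nu^\top X_t$ for $t\ge0$ and $z_t=b$ for $t<0$. Unrolling to the leaves gives

$$z_t=f(\lambda z_{t-1},\dots,\lambda z_{t-n})\qquad(t\ge0).$$

Let $E_t=\max_{s\le t}|z_s-b|$. While $E_{t-1}\le b/2$, inequality (15) and $\lambda v\le1$ imply

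$$E_t\le E_{t-1}+(1-\lambda v)b+D(2\lambda b)^3\le E_{t-1}+Cb^3.$$

Since $E_{-1}=0$, we obtain $z_K\ge b/2$. The equilibrium has $\nu$-average zero, so $\|X_K-X^*\|\ge b/2$. ∎

### A.6 The number of tokens: Theorem 3

**Multiple equilibria.** For (7), an interior token updates by

$$F_A(X)_i=\alpha\Big[\frac{x_{i+1}+x_{i-1}}2+\tanh\big(\lambda(x_i-i/n)\big)\frac{x_{i+1}-x_{i-1}}2\Big]+\beta\frac in.$$

Thus $A$ is an equilibrium. Its Jacobian has eigenvector $u_i=\cos(\pi i/2n)$, with eigenvalue $\alpha(\cos(\pi/2n)+\lambda/n)$. This exceeds one under (8). For small $\varepsilon>0$, the state $L=A+\varepsilon u$ therefore satisfies $L_i<F_A(L)_i$ and $L_i<1$ at every interior token.

Apply Brouwer's theorem to $X\mapsto\max(L,F_A(X))$ on the box $L\le X\le\mathbf1$, with endpoints held at $\pm1$. Suppose a fixed point has $F_A(X)_i<L_i$. Then $x_i=L_i$, so row $i$ has the same weights at $X$ and at $L$. Since $X\ge L$, this gives $F_A(X)_i\ge F_A(L)_i>L_i$, a contradiction. Thus $X$ is an equilibrium different from $A$.

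**Uniqueness.** We use an entrywise perturbation argument in the spirit of O'Cinneide (1993). For a stochastic matrix $P$, consider spanning forests directed toward their roots. Weight a forest by a factor $\beta$ for each root and $\alpha P_{ik}$ for each edge $i\to k$. The matrix-forest theorem (Chebotarev & Agaev, 2002) states that $[\beta(I-\alpha P)^{-1}]_{ij}$ is the probability that $i$ has root $j$, under the normalized weights.

Let $X,Y$ be equilibria at distance $r$. In each row, the log-ratios of $\mathcal P(X)$ to $\mathcal P(Y)$ lie in an interval of length $2\lambda r$. That interval contains zero, because both rows sum to one. Each token contributes one factor to a forest. Hence the log-ratio of the two forest laws lies in an interval of length $2N\lambda r$.

By (11), $r\le2\tanh(N\lambda r/2)$. This forces $r=0$ when $N\lambda\le1$.

Together with (4), the uniqueness threshold is at least $\max(\sqrt{2\beta},1/N)$. For the matching upper bound, take $n=\min(\lfloor(N-1)/2\rfloor,\lceil\beta^{-1/2}\rceil)$ in (8), and let unused tokens attend to themselves. ∎

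### A.7 Prescribed budgets: Theorem 4(b,c)

It suffices to make any one sufficiently large budget $K$ unstable and all others stable. Disjoint copies, with block-diagonal routing, then give every nonempty finite set. A constant builder gives the empty set.

**A clock switches the feedback.** Use the doubled tree of A.4, with two further tokens. The first has anchor zero and attends to itself. The second, the *clock*, has anchor $1/2$ and weights itself and the first equally. Its values obey $y_{t+1}=(\alpha y_t+\beta)/2$ and strictly decrease.

Fix $K>2n$ and $0<\sigma<1$. Choose a smooth function $\chi$ with values in $[0,\sigma]$, equal to $\sigma$ on $[y_{K-1},y_n]$ and supported in $(y_K,y_{n-1})$. In (16), take

$$\Theta(X)=\chi(x_{\rm clock})\,\kappa\tanh(\nu^\top X/\kappa).$$

Its Lipschitz constant is at most $\sigma+\kappa\|\chi'\|_\infty$, which is at most one for small $\kappa>0$.

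By mirror symmetry, $\nu^\top X_t=0$ along the trajectory from the anchor. Its weights are therefore constant, and the two added tokens decouple from the tree in the derivative. Their derivative block is stochastic, and we route them by the identity. Near the equilibrium, $\chi$ vanishes. Hence $D_AX^*(A_0)$ is stochastic and has norm one.

**The finite derivative.** Let $H_t$ be the tree block of $DT_t(A_0)$. It is stochastic for $t\le n$. Because $P^t=P^n$ for $t\ge n$, we have $H_n=S$, and the tree state equals $Sa$ from time $n$ onward. The chain rule now gives

$$H_t=S+u_t\nu^\top S,\qquad u_n=0,\qquad u_{t+1}=\alpha Pu_t+\lambda\chi(y_t)(1+\nu^\top u_t)g. \tag{17}$$

Take $Q=\mathbf1\nu^\top$ on the tree for part (b), and $Q=I$ for part (c). For $u\ge0$, put

$$\varrho(u)=\rho\big(Q(S+u\nu^\top S)\big).$$

This function is continuous and nondecreasing, with $\varrho(0)=1$. All matrices are nonnegative, so the outer spectral radius at $t\ge n$ is $1-\zeta+\zeta\gamma\varrho(u_t)$. Budgets below $n$ are stable.

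We need a strict form of monotonicity:

$$0\le u\le u',\quad \nu^\top u<\nu^\top u',\quad \operatorname{supp}u'=\operatorname{supp}w,\quad \varrho(u')>1\quad\Longrightarrow\quad\varrho(u)<\varrho(u'). \tag{18}$$

For $Q=\mathbf1\nu^\top$, this follows from $\varrho(u)=1+\nu^\top u$. For $Q=I$, the complement of $\operatorname{supp}w$ is closed under $P$ and gives a stochastic diagonal block. The other diagonal block is strictly positive for $u'$, because $\nu^\top S>0$. Strict Perron–Frobenius monotonicity proves (18).

Let $u_t(\sigma)$ solve (17) with $\chi(y_t)$ replaced by $\sigma$ at all times $t\ge n$. It increases with $t$ to the unique fixed point

$$u_\infty(\sigma)=\frac{\lambda\sigma}{1-\lambda\sigma v}\,w.$$

It also increases with $\sigma$. Since $c_1>0$, the quantity $\nu^\top u_t(\sigma)$ increases strictly in both variables for $t>n$. For $t\ge2n$ we have $u_t(\sigma)\ge\lambda\sigma w$, so its support is that of $w$.

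**Sustained feedback is unstable.** We claim that $\varrho(u_\infty(\sigma))>1/\gamma$ when $v$ is near $V$ and $\sigma$ is near one. In part (b), this quantity is $1/(1-\lambda\sigma v)$, which tends to $1/\mu>1/\gamma$.

In part (c), $\varrho(u)\ge\rho(u\nu^\top S)=\nu^\top Su$. By (14),

$$\nu^\top Sw=\beta\sum_jjc_j\ge\beta\sum_{J\ge0}(v-\sqrt J)_+\ge\beta\max(v,v^3/3).$$

By (4), and by separating the cases $\alpha\le7/8$ and $\alpha>7/8$,

$$\beta\max(1,V^2/3)\ge\max\Big(\beta,\frac{\alpha^2}{3(1+\alpha)}\Big)\ge\frac18.$$

The lower bound on $\varrho(u_\infty(\sigma))$ thus tends to at least $(1-\mu)/(8\mu)$. This exceeds $1/\gamma$ when $9\mu<\gamma<1$, proving the claim. Fix such a tree.

**Only budget $K$ crosses the boundary.** Choose $\sigma_0\in(0,1)$ with $\varrho(u_\infty(\sigma_0))=1/\gamma$. Since $\alpha Pw=w-g$ and $\nu^\top g>0$, property (18) and continuity give a slightly larger $\sigma_1<1$ with

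$$\varrho(\alpha Pu_\infty(\sigma_1))<1/\gamma<\varrho(u_\infty(\sigma_1)).$$

Choose $K_0>2n$ with $\varrho(u_{K_0}(\sigma_1))>1/\gamma$. For $K\ge K_0$, some $\sigma'\in(0,\sigma_1)$ satisfies $\varrho(u_K(\sigma'))=1/\gamma$. By (18), a slightly larger $\sigma<\sigma_1$ satisfies

$$\varrho(u_{K-1}(\sigma))<1/\gamma<\varrho(u_K(\sigma)).$$

With this $\sigma$, budget $K$ is unstable and all earlier budgets are stable. The clock switches the feedback off from time $K$ onward. Therefore, for $j\ge1$,

$$u_{K+j}=(\alpha P)^ju_K\le(\alpha P)^ju_\infty(\sigma_1)\le\alpha Pu_\infty(\sigma_1).$$

Every later budget is stable as well. ∎
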